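# The Value of a Communication Network in a Service System with Strategic Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2021, Fackrell, Li, Taylor and Wang measured what two strategic servers gain from learning each other's probability of successful transmission. With more servers, communication may be possible for some pairs only. We ask what a given network of links is worth. As in their model, the probabilities are independent and uniform, being active costs $c$, and linked servers know each other's probabilities.

We show that the throughput of the best Nash equilibrium is determined, up to an absolute constant factor, by $c$ and the size $\omega$ of the largest clique. It is at most $\frac{e}{e-1}(1+\frac1\omega)$ times the throughput of that clique working alone, and for $c\ge\frac12$ it is at least that throughput. The constant $e/(e-1)$ is best possible, because some networks have equilibria that outperform all threshold equilibria. For a fixed network and $c\to0$, the first-order value of the links depends only on the degrees. It follows that a fixed number of links should be spread evenly when $c$ is near $0$, and concentrated in one clique when $c$ is near $1$.

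## 1 Introduction

In a team of emergency staff or a group of wireless relays, everyone benefits when a job is done, but only those on duty bear the cost. Each member would like to leave the job to a capable colleague, and the job is missed when all of them do so. Knowing the abilities of one's colleagues reduces this risk. In a large system, however, the manager cannot put everyone in contact with everyone else, and has to decide who should communicate with whom. We study this decision in the system of Guglielmi and Badia [9], for which Fackrell, Li, Taylor and Wang [7] found the value of a single link between two servers.

Section 2 places the system on a network and sets our results beside earlier ones. Section 3 collects the tools and proves that a pure Nash equilibrium exists. Section 4 treats threshold strategies. Section 5 contains the main bounds, which cover arbitrary strategies, and shows that the upper bound is asymptotically attained. Section 6 deals with small costs and the placement of links, and Section 7 lists what remains open.

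## 2 The strategic server system of Fackrell, Li, Taylor and Wang

There are $n$ servers. Their probabilities of successful transmission $p_1,\dots,p_n$ are independent and uniform on $[0,1]$. Simultaneously, each server $i$ chooses to be *active* ($a_i=1$), at cost $c\in(0,1)$, or *inactive* ($a_i=0$). The best active server performs the service, and a success pays $1$ to every server. The expected payoff to server $i$ is therefore

$$M-ca_i,\qquad\text{where } M=\max_j a_jp_j .$$

We call $T=\mathbb E M$ the *throughput*, and we say there is an *outage* when nobody is active.

Correcting the analysis in [9], Fackrell et al. [7] obtained the following for $n=2$.

- In Case I, the servers communicate and cooperate. The social welfare is $\frac43-c+\frac1{12}c^3$.
- In Case II, they do neither. The unique Nash equilibrium has threshold $\sqrt c$ and social welfare $\frac43-2c+\frac23c^{3/2}$.
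- In Case III, they communicate without cooperating. In the best Nash equilibrium, the better server is active if its probability exceeds $c$, and the social welfare is $\frac43-c-\frac13c^3$.

We let the servers be the vertices of a commonly known undirected graph $G$. Each server observes its own probability and those of its neighbours. Information is truthful, as in [7], and is not forwarded. Cases II and III are the two graphs on two vertices.

Let $\omega$ be the clique number of $G$, and let $T^*(G,c)$ be the supremum of the throughput over Nash equilibria. Our benchmark is

$$T_\omega(c)=\frac{\omega}{\omega+1}\left(1-c^{\omega+1}\right),$$

which is the value of $T^*$ for a system of $\omega$ fully linked servers (see Section 4.1). We consider three cases.

- In Case A, the servers use threshold strategies. Every such equilibrium has outage probability at least $c^\omega$. For $c\ge\frac12$, this bound is attained on every graph.
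- In Case B, the strategies are arbitrary. We prove that $T^*(G,c)\le\min\{1,\omega(1-c)/c\}$, and that $T^*(G,c)$ is within an absolute constant factor of $T_\omega(c)$. Suppose that $c\to1$ and $\omega(1-c)\to\lambda\in(0,\infty)$ along a sequence of systems. Then our bounds place every limit point of $T^*$ in $[1-e^{-\lambda},\min\{1,\lambda\}]$, and both endpoints occur.
- In Case C, the graph is fixed and $c\to0$. The links add $c\sum_i d_i/(d_i+1)+o(c)$ to the social welfare, where the $d_i$ are the degrees. Cooperation adds only $o(c)$.

The closest earlier work on networks concerns the local public goods game of Bramoullé and Kranton [3]. Pandit and Kulkarni [13] proved that the largest normalised total effort in an equilibrium of that game is the independence number. That game has complete information and piecewise linear best responses. On the complement of $G$, it is an approximation to Case A. Case B shows that its prediction can be exceeded once actions depend freely on the neighbours' information.

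Comparing communication graphs through the decisions they support goes back at least to Papadimitriou and Yannakakis [14], and Chwe [5] found that cliques organise the networks that permit coordinated action. For greedy submodular maximisation, Grimsman et al. [8] showed that worst-case performance is governed by the fractional independence number, and that links are essentially best divided among equal cliques. Communication design in resource allocation games is studied in [6]. To our knowledge, the present game has not been analysed on a network.

## 3 Preliminaries

Let $N(i)$ be the set of neighbours of $i$, and let $D(i)$ be the set of other servers that are not neighbours of $i$. Put $N[i]=N(i)\cup\{i\}$ and $D[i]=D(i)\cup\{i\}$. Empty maxima are $0$. We ignore ties, which have probability zero.

Server $i$ observes $I_i=(p_j:j\in N[i])$. A strategy makes $a_i$ a measurable function of $I_i$ and of a private uniform variable $\zeta_i$, independent of everything else. It is *pure* if it does not use $\zeta_i$. Write $z_i=(p_i,\zeta_i)$, $z_{-i}=(z_j)_{j\ne i}$, and

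$$M_{-i}=\max_{j\ne i}a_jp_j,\qquad \Gamma_i=\mathbb E\left[(p_i-M_{-i})^+\mid I_i\right].$$

The expected payoff to server $i$ is $\mathbb EM_{-i}+\mathbb E[a_i(\Gamma_i-c)]$. Hence a profile is a (Bayesian) Nash equilibrium if and only if, almost surely and for every $i$,

$$a_i=1\Rightarrow\Gamma_i\ge c,\qquad a_i=0\Rightarrow\Gamma_i\le c. \tag{3.1}$$

In particular, a server with $p_i<c$ is inactive in equilibrium.

Let $A=\sum_ia_i$. The social welfare is $S_O=nT-c\,\mathbb EA$. We always have $T\le\mathbb EA$. At most one of the terms $a_i(p_i-M_{-i})^+$ is positive, and it is at most $M$. So in equilibrium (3.1) gives

$$c\,\mathbb EA\le T,\qquad\text{and hence}\qquad (n-1)T\le S_O\le(n-c)T. \tag{3.2}$$

Thus bounds on equilibrium throughput are also bounds on social welfare.

We use two published results. The Motzkin–Straus theorem [12] states that, for all $x_1,\dots,x_n\ge0$,

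$$\frac1\omega\Big(\sum_ix_i\Big)^2\le\sum_ix_i\sum_{j\in D[i]}x_j. \tag{3.3}$$

The Aldous–Hoover theorem [10, Chapter 7] concerns a random array $(X(\ell):\ell\in\mathbb N^n)$ with values in a Borel space. Suppose its law is invariant under separate permutations of the values of each of the $n$ indices. Then the array has the same law as one of the form

$$X(\ell)=f\big(\xi_{B,\ell_B}:B\subseteq\{1,\dots,n\}\big), \tag{3.4}$$

where $f$ is measurable, $\ell_B=(\ell_j)_{j\in B}$, and the $\xi$'s are independent uniform variables.

Define

$$\Phi=T-c\,\mathbb EA.$$

The difference between server $i$'s expected payoff and $\Phi$ does not depend on its own strategy, so $\Phi$ is a potential in the sense of [11]. Because the observations overlap, it is not immediate that $\Phi$ has a maximiser. We obtain one by using exchangeable arrays for compactness, as in the theory of hypergraph limits [2].

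**Theorem 3.1.** *For every $G$ and $c$, some pure profile maximises $\Phi$. It is a Nash equilibrium.*

**Proof:** Let $\Phi^*$ be the supremum, and take profiles $s^k$ with $\Phi(s^k)\to\Phi^*$. By fixing suitable values of the $\zeta_i$, we may take them to be pure. Draw independent uniform variables $p_j(l)$ for $1\le j\le n$ and $l\in\mathbb N$. Let $X^k(\ell)\in[0,1]^n\times\{0,1\}^n$ consist of the state $(p_1(\ell_1),\dots,p_n(\ell_n))$ and the actions that $s^k$ prescribes there.

The arrays take values in a compact metrisable space, so a subsequence converges in law to an array $X=(p,a)$. The following properties pass to the limit.

1. The law of $X$ is invariant under separate permutations.
2. The entry $p_j(\ell)$ depends only on $\ell_j$, and these entries are independent and uniform as $\ell_j$ varies.
3. The entry $a_i(\ell)$ depends only on $\ell_{N[i]}$.
4. For each $\ell$, the variable $\max_ia_ip_i-c\sum_ia_i$ has mean $\Phi^*$.

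Represent $X$ by (3.4), take $\ell=(1,\dots,1)$, and write $\xi_B$ for $\xi_{B,\ell_B}$. Changing the indices outside $N[i]$ to $2$ resamples exactly those $\xi_B$ with $B\not\subseteq N[i]$, and by property 3 it leaves $a_i$ unchanged. So $a_i$ is almost surely a function of $(\xi_B:B\subseteq N[i])$. In the same way, $p_j$ is a function of $(\xi_\emptyset,\xi_{\{j\}})$. By property 2 and the law of large numbers, $p_j$ is uniform conditionally on $\xi_\emptyset$.

By Fubini's theorem, we can fix all $\xi_B$ with $|B|\ne1$ so that these statements remain true and the mean in property 4 is at least $\Phi^*$. The pairs $(p_j,\xi_{\{j\}})$ are now independent. Using conditional quantiles, realise $\xi_{\{j\}}$ as $h_j(p_j,\eta_j)$, where the $\eta_j$ are uniform variables independent of each other and of $p$. Fix the $\eta_j$ so that the mean is still at least $\Phi^*$. Each $a_i$ is now a function of $I_i$, so we have a pure maximiser. A profitable deviation would increase $\Phi$, so there is none. $\Box$

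## 4 Case A: Uncooperative servers with threshold strategies

Given $t\in[0,1]^n$, call server $i$ a *volunteer* if $p_i>t_i$. In the *threshold profile* $t$, a server is active when it is a volunteer and has no better volunteer among its neighbours. This includes the equilibrium of Case II and the best equilibrium of Case III. The best volunteer in the system is always active, so for $0\le x\le1$,

$$\mathbb P(M\le x)=\prod_j\max\{x,t_j\}. \tag{4.1}$$

### 4.1 Nash equilibrium strategies in Case A

Define

$$\psi_i(y)=\int_0^y\prod_{j\in D(i)}\max\{x,t_j\}\,dx .$$

**Theorem 4.1.** *The threshold profile $t$ is a Nash equilibrium if and only if, for each $i$, either $\psi_i(t_i)=c$, or $t_i=1$ and $\psi_i(1)\le c$.*

**Proof:** Let $Y_i$ be the largest $p_j$ among the volunteers in $D(i)$. It is independent of $I_i$, and $\mathbb E(y-Y_i)^+=\psi_i(y)$.

Suppose that the conditions hold. There are three possibilities for server $i$.

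- If $i$ is not a volunteer, then $M_{-i}=M\ge Y_i$, so $\Gamma_i\le\psi_i(p_i)\le c$.
- If $i$ is an inactive volunteer, it knows that a better server is active, so $\Gamma_i=0$.
- If $i$ is active, then all its neighbours are inactive. Thus $M_{-i}\le Y_i$ and $\Gamma_i\ge\psi_i(p_i)\ge c$.

So (3.1) holds.

Conversely, suppose that $t$ is an equilibrium. Then every $t_j\ge c$, since otherwise $j$ is active with $p_j<c$ with positive probability. Hence, with positive probability, no neighbour of $i$ is a volunteer. On this event $M_{-i}=Y_i$, so $\Gamma_i=\psi_i(p_i)$. The conditions follow from (3.1) and the continuity of $\psi_i$. $\Box$

For example, on a $d$-regular graph the common threshold $c^{1/(n-d)}$ gives an equilibrium. On the complete graph $K_\omega$ the threshold is $c$. No equilibrium does better, since servers with $p_i<c$ are never active. Thus

$$T^*(K_\omega,c)=1-\int_0^1\max\{x,c\}^\omega\,dx=T_\omega(c).$$

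When there are no links, the conditions of Theorem 4.1 are the cutoff equations of a second price auction with participation costs [15]. If we replace $\max\{x,t_j\}$ by $t_j$ and take logarithms, they become the equilibrium conditions of [3] on the complement of $G$.

### 4.2 Throughput of uncooperative servers with threshold strategies

It is tempting to let a largest clique do all the work, but this need not be an equilibrium. An outsider $v$ linked to all but one member of the clique would have $\psi_v(1)=(1+c^2)/2>c$. The next proof therefore replaces each member of the clique by a suitable group.

**Theorem 4.2.** *For every $G$ and $c$, each threshold Nash equilibrium has outage probability at least $c^\omega$. If $c\ge\frac12$, there is a threshold Nash equilibrium with outage probability exactly $c^\omega$ and throughput at least $T_\omega(c)$.*

**Proof:** The outage probability is $\prod_jt_j$. Start with the set $R=\{j:t_j<1\}$. Select $i\in R$ with the smallest threshold, remove $R\cap D[i]$ from $R$, and repeat until $R$ is empty. The selected servers form a clique, so there are at most $\omega$ steps. At each step,

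$$c=\psi_i(t_i)\le t_i\prod_{j\in R\cap D(i)}t_j .$$

Multiplying these inequalities gives $\prod_jt_j\ge c^\omega$.

Now let $c\ge\frac12$. Consider families of disjoint nonempty sets $V_1,\dots,V_\omega$ with no links inside any set and all possible links between different sets. A largest clique provides one such family. Choose a family that maximises the product of the sizes $m_k=|V_k|$. Put $t_j=c^{1/m_k}$ for $j\in V_k$, and $t_j=1$ for all other servers. For $i\in V_k$ we have $\psi_i(t_i)=t_i^{m_k}=c$. It remains to show that $\psi_v(1)\le c$ for each outsider $v$.

Some set contains no neighbour of $v$, since there is no clique of size $\omega+1$. Call it $V_1$ and put $m=m_1$. For $k\ge2$, let $b_k=|V_k\cap D(v)|$, and put $\beta=\sum_{k\ge2}b_k/m_k$. We claim that

$$\beta\ge\frac1{m+1}.$$

This is clear if some $b_k=m_k$. Otherwise, adding $v$ to $V_1$ and deleting its non-neighbours from the other sets gives another admissible family. Maximality then yields

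$$\frac m{m+1}\ge\prod_{k\ge2}\Big(1-\frac{b_k}{m_k}\Big)\ge1-\beta,$$

which proves the claim.

Put $u=c^{1/(m+1)}$. The product $\prod_{k\ge2}\max\{x,c^{1/m_k}\}^{b_k}$ is either at most $x$ or equal to $c^\beta\le u$. Therefore

$$\psi_v(1)\le J:=\int_0^1\max\{x^m,c\}\max\{x,u\}\,dx .$$

If $m=1$, then $c=u^2$ and $J=\frac12u^5+\frac16u^3+\frac13$. Hence

$$c-J=\tfrac16(1-u)\left[3u^4+u(3u^2-2)+(4u^2-2)\right].$$

As $u^2\ge\frac12$, the three terms in the bracket are at least $\frac34$, $-\frac12$ and $0$. So $J\le c$.

If $m\ge2$, we use the convexity of the integrand. It equals $cu$ on $[0,c^{1/m}]$ and equals $1$ at $x=1$, so

$$J\le cu+\tfrac12(1-c^{1/m})(1-cu).$$

Here $1-c^{1/m}=1-u^{(m+1)/m}\le\frac32(1-u)$, and $cu\ge2^{-4/3}>\frac13$. Thus $J\le cu+\frac12(1-u)\le c$.

By Theorem 4.1, the profile is an equilibrium. By (4.1),

$$\mathbb P(M\le x)=\prod_k\max\{x^{m_k},c\}\le\max\{x,c\}^\omega,$$

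with equality at $x=0$. This gives both the outage probability and the bound on the throughput. $\Box$

Some restriction on $c$ is needed for $c^\omega$ to be attained. Take three servers with the single link $\{1,2\}$, and let $c<\frac13$. Then every $\psi_i(1)>c$, so all thresholds are below $1$, and $t_1=t_2$. If $t_3\le t_1$, then $c=t_3t_1^2<t_3t_1\le\psi_1(t_1)=c$, which is impossible. So $t_1t_3=c$, and the outage probability is $c^2/t_3>c^2$.

## 5 Case B: Uncooperative servers with arbitrary strategies

A link can do more than identify the better of two servers. The digits of the observed probabilities are shared random signals, and actions may depend on them in any way. We first bound what such strategies can achieve in equilibrium, and then show that they can beat thresholds.

### 5.1 Throughput of Nash equilibrium strategies in Case B

**Theorem 5.1.** *For every graph $G$ and every $c\in(0,1)$,*

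$$\max\Big\{\frac12,\,1-\frac1\omega\Big\}\,T_\omega(c)\ \le\ T^*(G,c)\ \le\ \min\Big\{1,\frac{\omega(1-c)}c\Big\}\ \le\ \frac e{e-1}\Big(1+\frac1\omega\Big)T_\omega(c).$$

*If $c\ge\frac12$, then also $T^*(G,c)\ge T_\omega(c)$.*

**Proof:** We begin with the middle inequality. Fix any Nash equilibrium, pure or mixed. Put

$$\alpha_i=\mathbb E[a_i\mid z_{-i}],\qquad Z_i=\max_{j\in D[i]}a_jp_j .$$

Note that $\alpha_i$ is a function of $p_{N(i)}=(p_j:j\in N(i))$ alone. We claim that

$$\mathbb E[Z_i\mid p_{N(i)}]\le1-c\quad\text{almost surely on }\{\alpha_i>0\}. \tag{5.1}$$

Condition on $p_{N(i)}$, and let $H$ be the conditional distribution function of $Y=\max_{j\in D(i)}a_jp_j$. No server in $D(i)$ observes $p_i$, so $Y$ is conditionally independent of $z_i$. Since $M_{-i}\ge Y$,

$$\Gamma_i\le\int_0^{p_i}H(x)\,dx.$$

If $\alpha_i>0$, then by (3.1) there is a smallest $t\in(0,1]$ with $\int_0^tH(x)\,dx=c$, and server $i$ is inactive when $p_i<t$. So the conditional probability that $a_ip_i\le x$ is at least $\max\{x,t\}$. Also $H(x)\ge c/t$ for $x\ge t$, because $H$ is nondecreasing. Hence

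$$1-\mathbb E[Z_i\mid p_{N(i)}]\ge\int_0^1H(x)\max\{x,t\}\,dx\ge ct+\frac ct\cdot\frac{1-t^2}2=c\,\frac{1+t^2}{2t}\ge c,$$

which proves (5.1).

Let $w_j$ be the indicator that server $j$ performs the service, and put $x_j=\mathbb E[p_jw_j\mid z_{-j}]$. Then $0\le x_j\le\alpha_j$ and $\mathbb E\sum_jx_j=T$. If $j\in D[i]$, then $\alpha_i$ does not depend on $z_j$, so $\mathbb E[\alpha_ix_j]=\mathbb E[\alpha_ip_jw_j]$. Apply (3.3) to the random vector $x$ and take expectations. With Jensen's inequality, (5.1) and (3.2), this gives

$$\frac{T^2}\omega\le\sum_i\mathbb E\Big[\alpha_i\sum_{j\in D[i]}p_jw_j\Big]\le\sum_i\mathbb E[\alpha_iZ_i]\le(1-c)\,\mathbb EA\le\frac{1-c}c\,T .$$

Thus $T\le\omega(1-c)/c$, and clearly $T\le1$.

For the right-hand inequality, consider the ratio of $T_\omega(c)$ to $\min\{1,\omega(1-c)/c\}$, and put $c_0=\omega/(\omega+1)$. For $c\le c_0$ the ratio is $T_\omega(c)$, which decreases in $c$. For $c\ge c_0$ it is $(c+c^2+\dots+c^{\omega+1})/(\omega+1)$, which increases. Its minimum is therefore

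$$T_\omega(c_0)\ge\frac\omega{\omega+1}\,(1-e^{-1}).$$

For $c\ge\frac12$, both lower bounds follow from Theorem 4.2. For $c<\frac12$, take the equilibrium of Theorem 3.1. Compare it with the profile in which only the best member of a fixed largest clique is active, and only if its probability exceeds $c$. Since $T\le\mathbb EA$, the equilibrium satisfies

$$(1-c)T\ge\Phi\ge\int_c^1(1-x^\omega)\,dx .$$

The integrand is concave, so $T\ge\frac12(1-c^\omega)\ge\frac12T_\omega(c)$. The last step holds because the throughput of $K_\omega$ is at most its probability $1-c^\omega$ of avoiding an outage. Evaluating the integral also gives

$$T\ge1-\frac1{(\omega+1)(1-c)}\ge\frac{\omega-1}{\omega+1}\ge\Big(1-\frac1\omega\Big)T_\omega(c). \qquad\Box$$

The bounds do not involve $n$. For example, when $c=0.99$, two linked servers achieve a throughput of about $0.0198$. No triangle-free network exceeds $0.0203$ in any equilibrium, however many servers and links it has.

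### 5.2 Nash equilibrium strategies that outperform thresholds

Let $K_{r\times m}$ consist of $r$ groups of $m$ servers, two servers being linked exactly when they are in different groups. Its clique number is $r$.

**Theorem 5.2.** *Let $r,m\to\infty$ and $r(1-c)\to\lambda\in(0,\infty)$. Then*

$$T^*(K_{r\times m},c)\to\min\{1,\lambda\},$$

*whereas $T_r(c)$ and the best throughput of a threshold Nash equilibrium on $K_{r\times m}$ both tend to $1-e^{-\lambda}$. In particular, taking $\lambda=1$, the constant $e/(e-1)$ in Theorem 5.1 cannot be reduced.*

**Proof:** By Theorem 4.2, the best threshold throughput eventually lies between $T_r(c)$ and $1-c^r$. Both tend to $1-e^{-\lambda}$. Put $\tau=\min\{1,\lambda\}$. By Theorem 5.1, it remains to find equilibria whose throughput tends to $\tau$. We show that the maximisers of $\Phi$ have this property.

First we prove that every profile on every graph satisfies

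$$\mathbb EA\ge T+\frac{T^2}{2\omega}. \tag{5.2}$$

Define $\alpha_i$ and $w_i$ as above, and put $y_i=\mathbb E[w_i\mid z_{-i}]\le\alpha_i$ and $q=\mathbb P(A\ge1)$. Applying (3.3) as before,

$$\frac{q^2}\omega\le\sum_i\mathbb Ey_i^2+\sum_i\mathbb E\Big[\alpha_i\sum_{j\in D(i)}w_j\Big].$$

The integral of a uniform variable over an event of probability $y$ is at least $y^2/2$. So $y_i^2\le2\,\mathbb E[(1-p_i)w_i\mid z_{-i}]$, and the first sum is at most $2(q-T)$.

Let $B_i$ indicate that some server in $D(i)$ is active. It is a function of $z_{-i}$, so the second sum is at most

$$\sum_i\mathbb E[\alpha_iB_i]=\sum_i\mathbb E[a_iB_i]\le\mathbb E\big[A\mathbf 1_{\{A\ge2\}}\big]\le2\,\mathbb E(A-1)^+=2(\mathbb EA-q).$$

Adding the two bounds and using $q\ge T$ proves (5.2). On $K_{r\times m}$, every profile therefore has

$$r\Phi\le r(1-c)T-\tfrac c2T^2. \tag{5.3}$$

Next we construct a profile with large potential by adapting the modular sum strategy from hat guessing games [4]. Put $L=\min\{r,m\}^{1/3}$ and $\theta=L/(rm)$. Call server $i$ a *candidate* if $p_i>1-\theta$, and give it the label $(1-p_i)/\theta$. Given the set of candidates, the labels are independent and uniform.

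Only candidates may be active. Suppose that candidate $i$ sees $k$ candidates, including itself, and is the $j$th of them in order of server index. It is active if and only if

- it does not see two candidates in the same group, and
- the fractional part of the sum of the $k$ labels lies in $\left[\frac{j-1}k,\frac{j-1+\tau}k\right)$.

Suppose that there is at least one candidate and no group contains two. Then all candidates compute the same sum, and their intervals are disjoint. So exactly one is active with probability $\tau$, and otherwise none is. It follows that

$$q\ge\tau\Big(1-e^{-L}-r\tbinom m2\theta^2\Big)\ge\tau\Big(1-e^{-L}-\frac{L^2}{2r}\Big)=\tau-o(1).$$

Servers in different groups are never both active. Between them they see every group, so if both were active, no group would contain two candidates. We have just seen that at most one server is active in that situation.

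Now fix a group and condition on all the probabilities outside it. Let $K$ be the number of candidates outside the group, which is binomial with mean $\mu=L(1-1/r)$. The members of the group act independently, and each is active with probability at most $\theta\tau/(K+1)$. Therefore

$$\mathbb E(A-1)^+\le\mathbb E\binom A2\le r\binom m2\theta^2\tau^2\,\mathbb E\frac1{(K+1)^2}\le\frac{\tau^2L^2}{2r}\Big(\frac1{\mu^2}+\frac3{\mu^3}\Big)=\frac{\tau^2+o(1)}{2r}.$$

Here we used

$$\frac1{(K+1)^2}\le\frac1{(K+1)(K+2)}+\frac3{(K+1)(K+2)(K+3)}$$

and the bound $\mathbb E\big[1/((K+1)\cdots(K+l))\big]\le\mu^{-l}$, which follows by shifting the index in the binomial sum. Since $T\ge(1-\theta)q$ and $r\theta\to0$, this profile has

$$r\Phi\ge r(1-c-\theta)q-r\,\mathbb E(A-1)^+\ge\lambda\tau-\tfrac12\tau^2-o(1).$$

The profile need not be an equilibrium, but the equilibrium of Theorem 3.1 has at least this potential. By (5.3), every limit point $y\in[0,1]$ of that equilibrium's throughput satisfies

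$$\lambda y-\tfrac12y^2\ge\lambda\tau-\tfrac12\tau^2 .$$

The left side has the unique maximiser $\tau$ on $[0,1]$, so $y=\tau$. $\Box$

## 6 Case C: Cooperative and uncooperative servers with a small cost

When $c$ is small, the best server almost always performs the service, whatever the network. The links are then valuable because they allow the other servers to stay inactive.

### 6.1 Social welfare in Case C

Let $d_i=|N(i)|$ and

$$\kappa(G)=\sum_i\frac1{d_i+1}.$$

This is the Caro–Wei sum. As in the probabilistic proof of Turán's theorem [1], it is the expected number of servers that are better than all their neighbours.

**Theorem 6.1.** *Fix $G$ and let $c\to0$. Uniformly over Nash equilibria,*

$$S_O=\frac{n^2}{n+1}-c\,\kappa(G)+o(c).$$

*The same expansion holds for the supremum of $S_O$ over all profiles on $G$, that is, for cooperative servers.*

**Proof:** Let $\hat p=\max_jp_j$ and $\Delta=\mathbb E[\hat p-M]$. Then

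$$\frac{n^2}{n+1}-S_O=n\Delta+c\,\mathbb EA .$$

Put $\nu_i=\max_{j\in N(i)}p_j$ and $g_i=\mathbb E[(p_i-\max_{j\ne i}p_j)^+\mid I_i]$. The variable $g_i$ depends on neither $c$ nor the profile. It is positive exactly when $p_i>\nu_i$, an event of probability $1/(d_i+1)$.

For any profile, $\hat p-M\ge\sum_i(1-a_i)(p_i-\max_{j\ne i}p_j)^+$. By dominated convergence,

$$n\Delta+c\,\mathbb EA\ge\sum_i\mathbb E\min\{ng_i,c\}=c\,\kappa(G)-o(c).$$

Now take an equilibrium. We have $\Gamma_i\ge g_i$ and

$$\hat p-M\le\sum_i(1-a_i)\mathbf 1_{\{p_i>\nu_i\}}(p_i-M_{-i})^+ .$$

By (3.1), $\Delta\le c\,\varepsilon(c)$, where $\varepsilon(c)=\sum_i\mathbb P(0<g_i\le c)\to0$.

Fix $\delta>0$. If $a_i=1$ and $M_{-i}<p_i\le\nu_i-\delta$, then $\hat p-M\ge\delta$. So (3.1) and Markov's inequality give

$$c\,\mathbb P(a_i=1,\ p_i\le\nu_i-\delta)\le\mathbb E\big[a_i\mathbf 1_{\{p_i\le\nu_i-\delta\}}(p_i-M_{-i})^+\big]\le\mathbb P(\hat p-M\ge\delta)\le\frac{c\,\varepsilon(c)}\delta .$$

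Hence $\mathbb EA\le\kappa(G)+n\delta+n\varepsilon(c)/\delta$. Letting $c\to0$ and then $\delta\to0$ shows that $n\Delta+c\,\mathbb EA\le c\,\kappa(G)+o(c)$. Since equilibria exist, the statement for cooperative servers follows as well. $\Box$

With no links, $\kappa=n$. The first-order value of the network is therefore $c\sum_id_i/(d_i+1)$. For $n=2$ we recover the linear terms $-2c$ and $-c$ of Cases II and III.

### 6.2 Placing the links

Suppose that the manager has a fixed number of links and can choose the equilibrium. Let $S^*(G,c)$ be the supremum of the social welfare over Nash equilibria. The small-cost and large-cost answers are quite different.

**Theorem 6.2.** *Fix $n\ge2$ and the number of links. For all $c$ sufficiently near $0$, the degrees in any network maximising $S^*(G,c)$ differ by at most one. For all $c$ sufficiently near $1$, any maximising network contains as large a clique as the number of links permits.*

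**Proof:** There are finitely many networks. By Theorem 6.1, for small $c$ a maximising network minimises $\kappa$. If $d_i\ge d_j+2$, then $i$ has a neighbour $v\ne j$ that is not linked to $j$. Replacing the link $\{i,v\}$ by $\{j,v\}$ strictly reduces $\kappa$, which proves the first statement.

By (3.2) and Theorem 5.1, as $c\to1$,

$$S^*(G,c)=(n-1)\,\omega\,(1-c)+O\big((1-c)^2\big).$$

So for $c$ near $1$ a maximising network maximises $\omega$. $\Box$

For example, six servers with three links should form three pairs when $c$ is near $0$, and a triangle with three isolated servers when $c$ is near $1$.

## 7 Conclusion

For every network and cost, the best equilibrium throughput is within an absolute constant factor of that of a largest clique. As $c\to1$, the smallest clique number with which some network sustains a given throughput $\tau\in(0,1)$ is asymptotic to $\tau/(1-c)$, by Theorems 5.1 and 5.2. With threshold strategies it is asymptotic to $-\log(1-\tau)/(1-c)$, by Theorem 4.2. For a fixed network and small $c$, the degrees determine the value of communication to first order.

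Three questions remain open. We proved $T^*(G,c)\ge T_\omega(c)$ only for $c\ge\frac12$, and it may hold for all $c$. The equilibria in Theorem 5.2 come from a maximisation argument, and we have no explicit description of them. Finally, for fixed $c$ and fixed $\omega\ge\max\{2,c/(1-c)\}$, we do not know whether equilibrium throughput can approach $1$ as the network grows. Theorem 4.2 excludes this for threshold strategies.
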